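# Learning Halfspaces from Noisy and Incomplete Examples in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that halfspaces with arbitrary weights are learnable in polynomial time over every product distribution on $\mathbb R^n$ when any constant fraction of the attributes of each example is covered at random. The same holds for attribute noise of any constant rate below $1/2$, over Boolean product distributions whose biases are bounded away from 0 and 1. The labels may simultaneously suffer classification noise and adversarial errors: if the best halfspace has error $\mathrm{opt}$, we achieve error $O(\mathrm{opt}^{1-\gamma})+\epsilon$ for any fixed $\gamma>0$. Even with correct labels, earlier methods took time quasi-polynomial in $1/\epsilon$ over the uniform distribution, and $n^{\mathrm{poly}(1/\epsilon)}$ over general product distributions.

The proof rests on a general simulation theorem. Decatur and Gennaro showed that a statistical query can be answered from faulty examples if it views logarithmically many attributes. We show that over a product distribution a query may view 99% of the attributes, provided that the viewed set is chosen at random. We then reconstruct a halfspace from queries that each view only one half of a random partition. Finally, we give polynomial bounds for smoothed distributions with arbitrary dependencies, and a lower bound showing that the exponent in the simulation is optimal up to a constant factor.

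## 1 Introduction

In this paper we study PAC learning [25] from data in which no example can be trusted. Under *attribute noise* [24], each bit of each instance is flipped with probability $\nu<1/2$. Under *random covering* [11], each attribute is hidden with probability $\rho<1$. The hypothesis is tested on clean instances, although the learner will almost certainly never see one.

Decatur and Gennaro [11] gave a general technique for both models. They defined the *view* of a statistical query (SQ) algorithm [14] as the largest number of attributes on which one of its queries depends, a notion closely related to restricted focus of attention [1]. They proved that algorithms with logarithmic view tolerate any constant fault rate, together with classification noise. Their applications include $k$-DNF and, over the uniform distribution, decision lists. Bshouty, Jackson and Tamon [4] later related attribute noise over the uniform distribution to Fourier analysis.

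The natural class beyond decision lists is the class of halfspaces. Here the standard algorithms must compute inner products with whole instances, and so have view $n$. Over the uniform distribution one can instead use the Chow parameters, which are queries of view one. Following work in [2, 12, 22], De, Diakonikolas, Feldman and Servedio [10] reconstruct a halfspace from these parameters in time $\tilde O(n^2)(1/\epsilon)^{O(\log^2(1/\epsilon))}$. They also show that the stability bound behind this approach cannot be made polynomial. Over general product distributions, the low-degree approximation of Blais, O'Donnell and Wimmer [3] leads to time $n^{\mathrm{poly}(1/\epsilon)}$.

Some assumption on the distribution is unavoidable. Kou, Wang and Meka [15] show that distribution-free learning of halfspaces in $\mathbb R^n$ from covered examples requires $2^{\Omega(n)}$ examples. In the absence of a margin, this remains true even if the distribution is known.

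We show that independence of the attributes is enough. For every constant cover rate, our algorithm learns halfspaces over any unknown product distribution in time polynomial in $n$ and $1/\epsilon$. It needs no margin, no bound on the weights, and no moment or density condition. It also handles attribute noise when the biases are bounded away from 0 and 1. To our knowledge, no polynomial-time algorithm had been published in either model, even for the uniform distribution on $\{0,1\}^n$ with correct labels.

The algorithm also tolerates labels that do not come from a halfspace, achieving error $O(\mathrm{opt}^{1-\gamma})+\epsilon$. For comparison, on the uniform cube with *clean* attributes, the first fully polynomial guarantee of this kind was error $O(\mathrm{opt}^{1/25})+\epsilon$, due to Chandrasekaran, Klivans, Stavropoulos and Vasilyan [6]. This has since been improved to nearly linear in $\mathrm{opt}$ [26].

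The proof has two parts. First, we remove the logarithmic limit on the view. Once a random constant fraction of the attributes is ignored, the expected label given the others is nearly a function of logarithmic degree. Any query on the remaining attributes can then be answered by adding further faults and extrapolating back to fault rate zero. Extrapolation of this kind is the SIMEX method of Cook and Stefanski [7], and analytic continuation underlies the population recovery algorithm of Moitra and Saks [19]. Our observation is that one random choice of the view makes the extrapolation accurate for all queries at once.

Second, we learn a halfspace without ever viewing all of its attributes together. We use the fact that its subfunctions are totally ordered [20]. Meka and Zuckerman [18] used this order to compress halfspaces into branching programs, and Gopalan, Klivans and Meka [13] used it to learn with membership queries. We compress along a random balanced tree, which keeps the accumulated error small. At the root, where no query is available, we use the fact that a 0/1 matrix with nested rows is determined by its row and column sums. This goes back to Lorentz [17]; see van Dalen [8] for earlier stability results.

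Section 2 defines the models. Section 3 proves the simulation theorem. Section 4 develops the reconstruction, and Section 5 proves the main theorem. Section 6 treats dependent attributes, and Section 7 gives lower bounds.

## 2 Learning Models

### 2.1 Learning from Faulty Examples

A clean example is a pair $\langle x,l\rangle$, where $x$ is drawn from an unknown distribution $D$ and $l\in\{0,1\}$. The function $g(x)=\mathbf E[l\mid x]$ is arbitrary. The error of a hypothesis $h$ is $\Pr[h(x)\ne l]$ on clean examples.

A *halfspace* is a function $\mathbf 1[w_0+\sum_i w_ix_i\ge0]$ with real weights. We write $\mathrm{opt}$ for the infimum of the errors of all halfspaces. In the usual PAC setting, $\mathrm{opt}=0$. Except in Section 6, $D=D_1\times\cdots\times D_n$ is a product distribution.

The learner has access to one of two faulty oracles.

- **Random covering.** Each attribute is independently replaced by "?" with probability $\rho<1$. The $D_i$ are arbitrary distributions on $\mathbb R$. We put $r=\min(1/2,\,1-\rho)$.
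- **Attribute noise.** The attributes are Boolean, and each is independently flipped with probability $\nu<1/2$. We assume $\beta\le\Pr[x_i=1]\le1-\beta$ for a known $\beta>0$, and put $r=\beta(1-2\nu)$.

Both oracles also flip the label independently with probability $\eta<1/2$.

We take the rates to be known. Since our algorithms use polynomially many examples, inverse polynomial approximations of the rates suffice. Distinct known rates for different attributes can be equalized by adding faults. Simultaneous covering and flipping reduces to flipping, by replacing each "?" with a random bit.

### 2.2 Statistical Queries and Random View

A statistical query is a function $\chi(x,l)\in\{0,1\}$ together with a tolerance $\tau$. A valid answer is any number within $\tau$ of $P_\chi=\mathbf E\,\chi(x,l)$. For $U\subseteq[n]$, we write $x_U$ for the attributes in $U$. We call $\chi$ a *query on $U$* if it depends only on $x_U$ and $l$.

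A set is *$\kappa$-random* if it contains each $i\in[n]$ independently with probability $\kappa$. An SQ algorithm has *random view $\kappa$* if it draws a list of $\kappa$-random sets, and each of its queries is a query on one of them. Different sets in the list need not be independent. In particular, the two sides of a uniformly random partition are both $1/2$-random.

### 2.3 Functions on Product Spaces

Norms and inner products are taken under $D$. For a bounded function $\phi$, put
$$\phi_U=\mathbf E[\phi\mid x_U],\qquad \phi^{=S}=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\phi_T .$$
We use the following standard facts about this decomposition [21, Chapter 8].

- Components belonging to different sets $S$ are orthogonal.
- We have $\phi_U=\sum_{S\subseteq U}\phi^{=S}$.
- Let $x'$ be obtained from $x$ by keeping each attribute independently with probability $t$, and otherwise redrawing it from $D_i$. Then
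$$\mathbf E[\psi(x)\phi(x')]=\sum_S t^{|S|}\langle\psi^{=S},\phi^{=S}\rangle. \tag{1}$$

Define
$$\mathrm{tail}_d(U)=\Big(\sum_{S\subseteq U,\ |S|>d}\|g^{=S}\|_2^2\Big)^{1/2}.$$
A $\kappa$-random set $U$ contains $S$ with probability $\kappa^{|S|}$, and $\|g\|_2\le1$. Hence
$$\mathbf E_U\big[\mathrm{tail}_d(U)^2\big]\le\kappa^{d+1}. \tag{2}$$

## 3 Simulating Queries with a Random View

In this section we show that a random view can take the place of a logarithmic view. We first reduce both faulty oracles to a common one.

Let $EX^t$ draw $\langle x,l\rangle$, form $x'$ as in (1), and return $\langle x',l'\rangle$, where $l'$ is $l$ flipped with probability $\eta$. Note that $x'$ has distribution $D$, so this oracle also supplies unlabelled instances.

**Lemma 1** *Any $m$ calls to oracles $EX^t$ with $0\le t\le r$ can be simulated from either faulty oracle, up to statistical distance $\alpha$, in time polynomial in $m$, $n$, $1/r$ and $1/\alpha$.*

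**Proof:** Under covering, keep each visible attribute with probability $t/(1-\rho)$. Replace every other attribute $i$ by its value in a fresh example in which it is visible. Except with probability $\alpha$, no replacement waits for more than $O(r^{-1}\log(mn/\alpha))$ examples.

Under attribute noise, let $p_i=\Pr[x_i=1]$, let $z_i$ be the observed bit, and put $u_i=(z_i-\nu)/(1-2\nu)$. Set $x'_i=1$ with probability $p_i+t(u_i-p_i)$. This lies in $[0,1]$, because $|u_i-p_i|\le1/(1-2\nu)$ and $t\le\beta(1-2\nu)$. Given $x$, the bits $x'_i$ are independent with means $tx_i+(1-t)p_i$, as required.

The simulation uses estimates $\hat p_i\in[\beta,1-\beta]$ in place of the $p_i$. Averaging the $u_i$ over polynomially many examples makes all of them accurate to $\alpha/(2mn)$, except with probability $\alpha/2$. The substitution then costs statistical distance at most $\alpha/2$. $\square$

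**Theorem 2** *Let $D$ be a product distribution, let $A$ be $\kappa$-random with $0<\kappa<1$, and let*
$$d=\left\lceil\frac{\ln(4/(\tau^2\delta))}{\ln(1/\kappa)}\right\rceil .$$
*With probability at least $1-\delta$ over $A$, the following holds. Every query on $A$ can be answered with tolerance $\tau$ and confidence $1-\delta'$ using*
$$O\!\left(\frac{d\,(2e/r)^{2d}}{\tau^2(1-2\eta)^2}\,\log\frac2{\delta'}\right)$$
*calls to oracles $EX^t$ with $t\le r$. For any $d\geq 1$, the same bound holds for every query of view at most $d$.*

**Note:** The good event for $A$ does not depend on the query, so queries may be chosen adaptively. For fixed $\kappa$, $r$ and $\eta$, the bound is polynomial in $1/\tau$ and $1/\delta$.

**Proof:** By (2) and Markov's inequality, $\mathrm{tail}_d(A)\le\tau/2$ with probability at least $1-\delta$. Fix such an $A$.

A query on $A$ can be written as $\chi(x,l)=\phi_0(x)+l\,\phi(x)$, where $\phi_0$ and $\phi$ depend only on $x_A$ and are bounded by 1. Let $P(t)=\mathbf E\,\chi(x',l)$, so that $P(1)=P_\chi$. By (1),
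$$P(t)=\mathbf E\,\phi_0+\sum_{S\subseteq A}t^{|S|}\langle g^{=S},\phi^{=S}\rangle .$$

For $0\le j\le d$ define
$$t_j=\frac{jr}{d},\qquad \lambda_j=\prod_{i\ne j}\frac{1-t_i}{t_j-t_i},$$
and for integers $s\geq 0$ put $m_s=\sum_j\lambda_jt_j^s$. In the Appendix we verify that
$$m_s=1\ \text{ for } s\le d,\qquad 0\le m_s\le1\ \text{ for all } s,\qquad \sum_j|\lambda_j|\le(2e/r)^d. \tag{3}$$
By Cauchy–Schwarz,
$$\Big|P(1)-\sum_j\lambda_jP(t_j)\Big|\le\sum_{S\subseteq A,\ |S|>d}\big|\langle g^{=S},\phi^{=S}\rangle\big|\le\mathrm{tail}_d(A)\,\|\phi\|_2\le\frac\tau2 .$$
For a query of view at most $d$, the polynomial $P$ has degree at most $d$, and the left side is zero.

A call to $EX^t$ gives the unbiased estimate $\phi_0(x')+\frac{l'-\eta}{1-2\eta}\phi(x')$ of $P(t)$. Thus $d+1$ calls give an unbiased estimate of $\sum_j\lambda_jP(t_j)$ of magnitude at most $2(2e/r)^d/(1-2\eta)$. By Hoeffding's inequality, the stated number of calls determines this sum to within $\tau/2$. $\square$

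A union bound over the sets and the queries gives the following.

**Corollary 3** *Fix $\kappa<1$, $r>0$ and $\eta<1/2$. Over a product distribution, every polynomial-time SQ algorithm with random view $\kappa$ and inverse polynomial tolerance can be simulated in polynomial time from either faulty oracle.*

## 4 Reconstructing a Halfspace from Its Two Halves

In this section every attribute takes finitely many values, each with positive probability.

Call a $\{0,1\}$-valued function $f$ *nested* if, for every $U\subseteq[n]$ and all assignments $y,y'$ to $U$, either $f(y,\cdot)\le f(y',\cdot)$ everywhere or $f(y,\cdot)\ge f(y',\cdot)$ everywhere. Halfspaces are nested, since assignments to $U$ are ordered by $\sum_{i\in U}w_iy_i$. If $f$ is nested and $z$ is a random assignment to the other attributes, then
$$\Pr_z[f(y,z)\ne f(y',z)]=|f_U(y)-f_U(y')|. \tag{4}$$

The algorithm will compute functions $\hat f_U(x_U)\in[0,1]$ that approximate $f_U$. We write $e_U=\|\hat f_U-f_U\|_1$. The first lemma shows that approximations for two disjoint sets retain what is needed to approximate $f_U$ on their union.

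**Lemma 4** *Let $f$ be nested, let $U$ be the disjoint union of $V$ and $W$, and let $s=(\hat f_V,\hat f_W)$. Then*
$$\big\|f_U-\mathbf E[f\mid s]\big\|_1\le2e_V+2e_W .$$

**Proof:** Draw $x$ from $D$. Draw $x'_V$ from the distribution of $x_V$ conditioned on $\hat f_V(x'_V)=\hat f_V(x_V)$. Independently, draw $x'_W$ in the same way. Let $x'$ be $x$ with both replacements made.

The pair $(x_V,x'_V)$ is independent of the attributes outside $V$, and $x'_V$ has the same distribution as $x_V$. By (4), the first replacement changes $f$ with probability
$$\mathbf E\,|f_V(x_V)-f_V(x'_V)|\le2e_V,$$
where we used $\hat f_V(x_V)=\hat f_V(x'_V)$.

After this replacement, the attributes outside $W$ still have their original distribution and are independent of $(x_W,x'_W)$. So the second replacement changes $f$ with probability at most $2e_W$.

Given $x_U$, the instance $x'$ has distribution $D$ conditioned on the value of $s$. Therefore
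$$f_U-\mathbf E[f\mid s]=\mathbf E[f(x)-f(x')\mid x_U],$$
and the lemma follows. $\square$

Conditional expectations of this kind can be estimated even when some values of $s$ are rare.

**Lemma 5** *If $s(x_U)$ takes at most $K$ values, then $2K$ queries on $U$ of tolerance $\tau$ determine a $[0,1]$-valued function within $L_1$ distance $K\tau$ of $\mathbf E[l\mid s]$.*

**Proof:** Fix a value $v$. For $c\in\{0,1\}$, obtain a nonnegative estimate $\hat N_c$ of $N_c=\Pr[s=v,\ l=c]$. Output $p=\hat N_1/(\hat N_0+\hat N_1)$, or $p=0$ if the denominator vanishes. The contribution of $v$ to the $L_1$ distance is
$$|pN_0-(1-p)N_1|=|p(N_0-\hat N_0)-(1-p)(N_1-\hat N_1)|\le\tau.\qquad\square$$

These lemmas cannot be used to combine the two sides $A,B$ of a partition of $[n]$, because Theorem 2 does not provide queries on $A\cup B$. It turns out that no such query is needed.

Write $y$ for an assignment to $A$ and $z$ for an assignment to $B$. For $u\in(0,1]$, define the rank of $z$ by
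$$R(z,u)=\Pr_{z'}[\hat f_B(z')>\hat f_B(z)]+u\Pr_{z'}[\hat f_B(z')=\hat f_B(z)].$$
For random $z$ and uniform $u$, this rank is uniform on $(0,1]$. Let $\hat R$ be the same expression with the probabilities replaced by frequencies in an unlabelled sample.

**Lemma 6** *Let $f$ be nested, and suppose $|\hat R-R|\le\xi$ everywhere. Then*
$$h(y,z)=\mathbf 1\big[\hat R(z,1/2)\le\hat f_A(y)\big]$$
*satisfies $\|h-f\|_1\le4(e_A+e_B+\xi)$.*

**Proof:** Let $F_y=\{z:f(y,z)=1\}$. These sets form a chain, and $F_y$ has probability $f_A(y)$. For $v$ uniform on $(0,1]$ put
$$\lambda=\Pr_{y'}[f_A(y')>f_A(y)]+v\Pr_{y'}[f_A(y')=f_A(y)].$$
For random $y$ and $v$, this is uniform on $(0,1]$. We claim that
$$F_y=\{z:f_B(z)\ge\lambda\}.$$
If $z\in F_y$, then $z\in F_{y'}$ whenever $f_A(y')\ge f_A(y)$, so $f_B(z)\ge\lambda$. If $z\notin F_y$, then $z\in F_{y'}$ forces $f_A(y')>f_A(y)$, so $f_B(z)<\lambda$. This proves the claim.

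Let $G=\{z:\hat f_B(z)\ge\lambda\}$. Since $\lambda$ is uniform and independent of $z$,
$$\mathbf E_{y,v}\Pr_z[F_y\,\triangle\,G]=\mathbf E_z|f_B(z)-\hat f_B(z)|=e_B. \tag{5}$$

Now regard $F_y$ and $G$ as sets of pairs $(z,u)$, and let $H_y=\{(z,u):R(z,u)\le\hat f_A(y)\}$. Because $G$ is an upper level set of $\hat f_B$, it equals $\{(z,u):R(z,u)\le\Pr[G]\}$. Hence
$$\Pr[G\,\triangle\,H_y]=\big|\Pr[G]-\hat f_A(y)\big|\le\Pr[F_y\,\triangle\,G]+|f_A(y)-\hat f_A(y)|.$$
Together with (5), this gives $\mathbf E_y\Pr[F_y\,\triangle\,H_y]\le e_A+2e_B$.

Replacing $R$ by $\hat R$ changes membership in $H_y$ with probability at most $2\xi$, since $R$ is uniform. So for random $u$, the rule $\mathbf 1[\hat R(z,u)\le\hat f_A(y)]$ disagrees with $f$ with probability at most $e_A+2e_B+2\xi$. The rule is monotone in $u$. If it is wrong at $u=1/2$, it is therefore wrong for at least half of all $u$. Fixing $u=1/2$ at most doubles the bound. $\square$

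## 5 Tolerating Faulty Attributes and Faulty Labels

We now prove the main result.

**Theorem 7** *For every $\gamma\in(0,1)$ there are a constant $C_\gamma$ and an algorithm with the following property. Given either faulty oracle of Section 2.1 and $\epsilon,\delta\in(0,1/2]$, it outputs, with probability at least $1-\delta$, a hypothesis of error at most*
$$C_\gamma\,\mathrm{opt}^{1-\gamma}+\epsilon .$$
*Its running time is at most*
$$C_\gamma\,(n/\epsilon)^{O(1/\gamma)}\;(1/r)^{O(1/\gamma+\log(1/\epsilon))}\;\mathrm{poly}\Big(\frac1{1-2\eta},\ \log\frac1\delta\Big).$$

**Note:** For fixed $\gamma$ and $r$ the time is polynomial in $n$ and $1/\epsilon$. The exponent of $n$ does not depend on the fault rate. Real attribute values are only copied and compared.

**Proof:** Let $a=\lceil2/\gamma\rceil$ and $b=2a+3$. We describe a procedure with a parameter $k=2^J\ge2$. Put $\xi=k^{-(a+2)}$ and $q=100n/\xi$.

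1. **Round the attributes.** Draw $q$ values from each $D_i$. Let $\pi_i(x_i)$ be the largest drawn value that is at most $x_i$, or the smallest drawn value if there is none. From now on replace every instance $x$ by $\pi(x)$. The distribution remains a product, and $EX^t$ becomes the corresponding oracle for the rounded examples.

2. **Build a random tree.** Take a complete binary tree with $k$ leaves, and assign each attribute independently to a uniformly random leaf. Identify each node with the set of attributes below it. Let $A$ and $B$ be the children of the root.

3. **Treat the leaves.** By Lemma 5, estimate $g_T$ for every $|T|\le b$ to within $\xi/(2n+1)^b$ in $L_1$. For each leaf $U$, substitute these estimates into
$$\sum_{S\subseteq U,\ |S|\le b}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}g_T .$$
Clip the result to $[0,1]$ and round it to a multiple of $\xi$. Call it $\hat f_U$.

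4. **Move up the tree.** For each non-root node $U$ with children $V,W$, use Lemma 5 with tolerance $\xi^3/4$ to estimate $\mathbf E[l\mid\hat f_V,\hat f_W]$. Round the result to a multiple of $\xi$. Call it $\hat f_U$.

5. **Join the halves.** Compute $\hat R$ to accuracy $\xi$, and output $x\mapsto h(\pi(x))$, with $h$ as in Lemma 6.

The queries in Step 3 have view at most $b$. Each query in Step 4 is a query on $A$ or on $B$, and these sets are $1/2$-random. Thus Theorem 2 answers all of them.

*Analysis of one run.* Fix a halfspace $f$ of error $\theta$, and suppose that $\theta\le\xi$. Each of the following five events can be made to fail with probability at most $0.02$.

- $\Pr_x[f(\pi(x))\ne f(x)]\le\xi$. We show in the Appendix that the expectation of this probability is at most $2n/q=\xi/50$.
- $\sum_U\mathrm{tail}_b(U)\le50k\xi$, where the sum is over the leaves. Each leaf is $1/k$-random, so (2) gives $\mathbf E\,\mathrm{tail}_b(U)\le k^{-(b+1)/2}=\xi$.
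- The set $A$ satisfies the conclusion of Theorem 2.
- The set $B$ satisfies the conclusion of Theorem 2.
- The simulation of Lemma 1 and all empirical estimates succeed.

Assume that all five hold. On rounded examples $f$ has error at most $2\xi$, that is, $\|g-f\|_1\le2\xi$. Conditional expectations do not increase $L_1$ distance.

The double sum in Step 3 has at most $(2n+1)^b$ terms, and its exact value is within $\mathrm{tail}_b(U)$ of $g_U$. Estimation and rounding cost $\xi$ each, and clipping does not increase the distance to $f_U$. So for a leaf,
$$e_U\le\mathrm{tail}_b(U)+4\xi .$$
In Step 4 the pair $(\hat f_V,\hat f_W)$ takes at most $4/\xi^2$ values. Lemmas 4 and 5 give
$$e_U\le2(e_V+e_W)+4\xi .$$
There are $2^j$ nodes at depth $j$, and an error made at one of them is multiplied by $2^{j-1}$ on its way to depth one. Hence
$$e_A+e_B\le\sum_{j=1}^J2^{2j-1}\cdot4\xi+\frac k2\cdot50k\xi\le28k^2\xi .$$
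By Lemma 6, the output disagrees with $f$ on the original distribution with probability at most
$$4(28k^2\xi+\xi)+\xi\le125\,k^{-a}.$$
This holds with probability at least $0.9$.

*Raising the confidence.* Take the majority vote $h_k$ of $O(\log(1/\delta'))$ independent runs. With probability $1-\delta'$, at least three quarters of the runs meet the bound above. Wherever the vote disagrees with $f$, successful runs making up at least a quarter of all runs also disagree with $f$. Markov's inequality therefore gives
$$\|h_k-f\|_1\le\epsilon_k:=500\,k^{-a}\qquad\text{whenever }\ \theta\le k^{-(a+2)}. \tag{6}$$

*Choosing $k$.* Since $\mathrm{opt}$ is unknown, we use Lepski's method [16]. Let $K$ be the least power of two with $\epsilon_K\le\epsilon/6$. Compute $h_2,h_4,\dots,h_K$. Estimate their pairwise distances to within $\epsilon_K$ from unlabelled instances, taking medians to raise the confidence. Choose the confidences so that the total failure probability is at most $\delta$.

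Call $k$ *acceptable* if, for every $k'<k$, the estimated distance from $h_k$ to $h_{k'}$ is at most $3\epsilon_{k'}$. Output $h_k$ for the largest acceptable $k$.

For the analysis choose $f$ with $\theta\le\max(2\,\mathrm{opt},K^{-(a+2)})$. If $\theta>2^{-(a+2)}$, then $\mathrm{opt}>2^{-(a+3)}$, and the theorem is trivial for large $C_\gamma$. Otherwise let $k^*\le K$ be the largest power of two with $\theta\le(k^*)^{-(a+2)}$.

By (6), $k^*$ is acceptable. So the output is within $4\epsilon_{k^*}$ of $h_{k^*}$, and its error is at most $5\epsilon_{k^*}+\theta\le6\epsilon_{k^*}$. If $k^*=K$, this is at most $\epsilon$. If $k^*<K$, then $(2k^*)^{-(a+2)}<\theta\le2\,\mathrm{opt}$, and so
$$6\epsilon_{k^*}\le3000\cdot2^a\,(2\,\mathrm{opt})^{a/(a+2)}\le C_\gamma\,\mathrm{opt}^{1-\gamma}.$$

*Running time.* Throughout, $1/\xi\le K^{3a}\le(3000\cdot2^a/\epsilon)^3$. Step 3 makes $(n/\xi)^{O(b)}$ queries of view at most $b$ and tolerance $(\xi/n)^{O(b)}$. Step 4 makes $O(k/\xi^2)$ queries, for which Theorem 2 uses $d=O(\log(1/\xi))$. Every query and hypothesis can be evaluated in time $(n/\xi)^{O(b)}$. Lemma 1 and Theorem 2 now give the stated bound. $\square$

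**Note:** If the labels come from a halfspace, the output can be made a halfspace. Let $m$ be the usual PAC sample size. Learn to accuracy $\delta/m$, label $m$ fresh instances with the hypothesis, and solve a linear program.

The proof used only that $f$ is nested and that it is monotone, in one direction or the other, in each attribute. The second property is needed only for Step 1, which can be omitted when the attributes take few values.

**Corollary 8** *Theorem 7 holds for the class of functions $\mathbf 1[\sum_i\varphi_i(x_i)\ge0]$ with unknown monotone $\varphi_i$. If each attribute ranges over a given set of polynomial size, the $\varphi_i$ may be arbitrary.*

## 6 Dependent Attributes

In this section we replace independence by a slight random perturbation. Let $0<\sigma\le1/2$.

- A distribution on $\Omega^n$ with $\Omega=\{0,1\}$ is *$\sigma$-smoothed* if it arises from an arbitrary distribution by flipping each bit independently with probability $\sigma$.
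- A distribution on $\Omega^n$ with $\Omega=[0,1]$ is *$\sigma$-smoothed* if it arises from an arbitrary distribution on $[0,1-\sigma]^n$ by adding an independent uniform point of $[0,\sigma]^n$.

The perturbed instance is the clean instance. It is labelled by a halfspace, and only then are the faults applied.

**Theorem 9** *Fix $\sigma$ and the fault rates, including $\eta$. Over every unknown $\sigma$-smoothed distribution, halfspaces are PAC learnable:*

*(a) on $[0,1]^n$, with random covering, in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$;*

*(b) on $\{0,1\}^n$, with random covering or attribute noise, in time polynomial in these parameters and $W$, if the weights are integers of magnitude at most $W$;*

*(c) on $\{0,1\}^n$, with random covering or attribute noise, from a number of examples polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$, for arbitrary weights.*

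**Note:** Part (c) bounds only the number of examples. We do not know whether polynomial time is possible there.

Parts (a) and (b) use a convex loss in which the label appears linearly, as in [9, 15, 23]. In [15] the rest of the loss is estimated from clean unlabelled data. Here we recover it by Fourier deconvolution, a standard tool for errors-in-variables regression [5].

**Proof:** For $\omega\in\mathbb R^n$ let
$$c_j=\max_{z\in\Omega}|e^{i\omega_jz}-1|^2,\qquad c(\omega)=\sum_jc_j .$$
We first show that $\mathbf E\,e^{i\omega\cdot x}$ is negligible when $c(\omega)$ is large, and can be estimated when $c(\omega)$ is small.

Condition on the unperturbed instance, so that the attributes are independent. Write $\mathrm{sinc}\,u=(\sin u)/u$. Then $|\mathbf E\,e^{i\omega_jx_j}|^2$ equals $1-\sigma(1-\sigma)c_j$ in the Boolean case, and $\mathrm{sinc}^2(\sigma\omega_j/2)$ in the real case. Since $\mathrm{sinc}^2u\le1-\min(u^2,1)/4$ and $c_j\le\min(\omega_j^2,4)$, both are at most $1-\sigma^2c_j/16$. Thus
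$$|\mathbf E\,e^{i\omega\cdot x}|\le e^{-\sigma^2c(\omega)/32}. \tag{7}$$

Next, from a faulty example form
$$X_\omega=\prod_j\big(1+u_j(\zeta_j-1)\big).$$
Under covering, the factor for a covered attribute is 1. For a visible one, $u_j=1/(1-\rho)$ and $\zeta_j=e^{i\omega_jx_j}$. Under attribute noise, $u_j$ is as in Lemma 1 and $\zeta_j=e^{i\omega_j}$.

In both cases $\mathbf E[X_\omega\mid x]=e^{i\omega\cdot x}$. A factor has squared modulus $1+u_j(u_j-1)|\zeta_j-1|^2$. Hence, for a constant $\Gamma\ge1$ depending only on the fault rate,
$$|X_\omega|\le e^{\Gamma c(\omega)}. \tag{8}$$

Put $\alpha=\sigma^2/(32\Gamma)$. To estimate $\mathbf E\,e^{i\omega\cdot x}$ to within $\tau$, answer 0 if the bound in (7) is at most $\tau$. Otherwise $|X_\omega|\le\tau^{-1/\alpha}$, and we average polynomially many copies of $X_\omega$.

*Parts (a) and (b).* Let $y=2l-1$ and $\bar x=(1,x)$, and consider the convex function
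$$L(v)=\mathbf E\sqrt{1+(v\cdot\bar x)^2}\;-\;v\cdot\mathbf E[y\bar x].$$
Its integrand is nonnegative, and is at least 1 whenever $y\,v\cdot\bar x\le0$. So $L(v)$ bounds the error of the halfspace $v$. When $y\,v\cdot\bar x\ge0$, the integrand is at most $\min(1,\,1/(2|v\cdot\bar x|))$.

Some $v$ of polynomial norm has $L(v)\le\epsilon/2$. In case (b), add $1/2$ to $w_0$, so that $|w\cdot\bar x|\ge1/2$, and take $v=2w/\epsilon$. In case (a), a constant target is immediate. Otherwise scale so that $\max_{j\ge1}|w_j|=1$, which forces $|w_0|\le n$. Smoothing gives $\Pr[|w\cdot\bar x|<\sigma\epsilon/8]\le\epsilon/4$, and we take $v=16w/(\sigma\epsilon^2)$.

On a ball of polynomial radius, $L$ can be evaluated to any inverse polynomial accuracy. The vector $\mathbf E[y\bar x]$ involves one attribute at a time, and each entry has a bounded unbiased estimator.

For the first term of $L$, let $M$ bound $|v\cdot\bar x|$ on the ball. The $2M$-periodic extension of $\sqrt{1+t^2}$ from $[-M,M]$ is 1-Lipschitz. Its Fejér mean of degree $N$ therefore approximates it uniformly to within $O(M\log N/N)$, and has coefficients of magnitude at most $M+1$. This reduces the first term to polynomially many values $\mathbf E\,e^{i\omega\cdot x}$.

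The Hessian of $L$ has norm at most $n+1$, so finite differences give its gradient to any inverse polynomial accuracy. Projected gradient descent then finds $v$ with $L(v)\le\epsilon$ in polynomial time.

*Part (c).* Every Boolean halfspace is given by the sign of a form $\ell(x)=v_0+v\cdot x$, with $v\in\mathbb Z^n$, $v_0\in\mathbb Z+\frac12$, and coefficients of magnitude $2^{O(n\log n)}$ [20]. We construct a test for each such form.

Let $Z=\sum_jv_jZ_j$, where the $Z_j$ are independent and each is the difference of two independent Poisson variables of mean $\Gamma$. Then $Z$ is a symmetric integer variable, and $\mathbf E\,e^{isZ}=e^{-\Gamma c(sv)}$. Let $Q(t)=\Pr[|Z|<t]$. By symmetry,
$$\mathbf E_Z\,\mathrm{sign}(\ell(x)+Z)=\mathrm{sign}(\ell(x))\,Q(|\ell(x)|).$$
Consequently
$$T(\ell):=\mathbf E\,Q(|\ell(x)|)-\mathbf E[y\,\mathrm{sign}(\ell(x)+Z)]=2\,\mathbf E\big[Q(|\ell(x)|)\,\mathbf 1[y\ne\mathrm{sign}\,\ell(x)]\big].$$
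The target has $T=0$.

To show that inaccurate forms have large $T$, we use an argument of Esseen type. Fix $t>0$, and let $s$ have density $t(1-t|s|)_+$, so that $\mathbf E_se^{isu}=\mathrm{sinc}^2(u/2t)$. By (7) and Jensen's inequality,
$$\Pr[|\ell(x)|\le t]\le2\,\mathbf E_{x,s}\,e^{is\ell(x)}\le2\,\mathbf E_s\,e^{-\alpha\Gamma c(sv)}\le2\big(\mathbf E_s\,e^{-\Gamma c(sv)}\big)^\alpha .$$
The density of $s$ is at most 7 times the density $\frac t{2\pi}\mathrm{sinc}^2(st/2)$, whose characteristic function is $(1-|u|/t)_+$. So the last expectation is at most $7\,\mathbf E(1-|Z|/t)_+\le7Q(t)$. We obtain
$$\Pr[|\ell(x)|\le t]\le2\,(7Q(t))^\alpha .$$

Let $q_0=(\epsilon/4)^{1/\alpha}/7$. Apply this bound to the largest value $t=|\ell(x)|$ with $Q(t)\le q_0$, if there is one. It gives $\Pr[Q(|\ell(x)|)\le q_0]\le\epsilon/2$. Hence every form of error at least $\epsilon$ has $T(\ell)\ge q_0\epsilon$. It suffices to estimate every $T(\ell)$ to within $\tau=q_0\epsilon/3$ and output a minimizer.

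By Chebyshev's inequality, there is an integer $P\le2^{\mathrm{poly}(n)}/\tau$ such that $|v\cdot x|<P/2$ always, and $|v\cdot x+Z|<P/2$ except with probability $\tau/4$. Extend the functions $m\mapsto Q(|v_0+m|)$ and $m\mapsto\mathrm{sign}(v_0+m)$ periodically from the integers in $[-P/2,P/2)$. This changes $T(\ell)$ by at most $\tau/2$.

Both functions are bounded and have total variation $O(1)$ on $\mathbb Z_P$. By summation by parts, the absolute values of their Fourier coefficients sum to $O(\log P)$. It therefore suffices to estimate, to within $\Omega(\tau/\log P)$, the quantities
$$\mathbf E\,e^{isv\cdot x}\qquad\text{and}\qquad e^{-\Gamma c(sv)}\,\mathbf E[y\,e^{isv\cdot x}],\qquad s\in\tfrac{2\pi}P\mathbb Z_P .$$
The first was handled above. By (8), the second has an unbiased estimator of magnitude at most $1/(1-2\eta)$. There are $2^{\mathrm{poly}(n)}/\tau$ such quantities in all. By Hoeffding's inequality and a union bound, one sample of polynomial size serves for all of them. $\square$

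## 7 Sample Complexity Lower Bounds

The cost of our simulation grows as $(1/\tau)^{O(\log(1/r))}$. We show that the order of this exponent cannot be improved. We also show that random view is more powerful than any sublinear view.

Let $n=kN$ with $N$ odd, and divide the attributes into $k$ blocks of size $N$. Let $F$ be the parity of the $k$ block majorities. Consider distinguishing the target $F$ from the target $\neg F$ over the uniform distribution.

**Proposition 10**

*(a) The values of a query of view $w$ under the two targets differ by at most $(w/n)^{k/2}$.*

*(b) If $A$ contains at least a third of each block, the values of some query on $A$ differ by at least $5^{-k}$.*

*(c) Distinguishing the targets with probability $2/3$ at cover rate $\rho$ requires $\Omega((1-\rho)^{-k/2})$ examples.*

**Note:** Take $k=\Theta(\log n)$. A $1/2$-random set then satisfies the condition in (b) with high probability. So $\{F,\neg F\}$ is learnable with random view $1/2$ and inverse polynomial tolerance, whereas by (a) no view $o(n)$ suffices at such a tolerance. By (c), answering the query in (b) with tolerance $\tau=5^{-k}/3$ takes $(1/\tau)^{\Omega(\log(1/r))}$ examples when $\rho\ge1/2$.

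**Proof:** Let $\Phi=\prod_jM^{(j)}$, where $M^{(j)}$ is the $\pm1$-valued majority of block $j$. Let $U$ contain $u_j$ attributes of block $j$. The largest difference achieved by a query on $U$ is the statistical distance between the two distributions of $(x_U,l)$, namely
$$\|\Phi_U\|_1=\prod_j\|M^{(j)}_U\|_1 .$$
It is attained by comparing the label with the parity of the majorities of the visible bits.

Majority is symmetric and has mean zero. At each positive level, at most a fraction $u_j/N$ of the subsets of block $j$ lie in $U$. Hence $\|M^{(j)}_U\|_2^2\le u_j/N$, and
$$\|\Phi_U\|_1\le\prod_j(u_j/N)^{1/2}.$$
The inequality of arithmetic and geometric means gives (a). Averaging over a $(1-\rho)$-random set $U$ bounds the statistical distance for one covered example by $(1-\rho)^{k/2}$, which gives (c).

For (b), majority has Fourier weight at least $2/\pi$ at level one [21, Chapter 5]. Therefore
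$$\|M^{(j)}_U\|_1\ge\|M^{(j)}_U\|_2^2\ge\frac2\pi\cdot\frac{u_j}N\ge\frac15$$
whenever $u_j\ge N/3$. $\square$

## Appendix

**Verifying the Extrapolation Weights:** We prove (3). The number $m_s$ is the value at 1 of the polynomial of degree at most $d$ that interpolates $t^s$ at $t_0,\dots,t_d$. So $m_s=1$ for $s\le d$.

Let $H_m$ denote the sum of all monomials of degree $m$ in its arguments. For $s>d$, the divided difference of $t^s$ at $d+2$ points is $H_{s-d-1}$ of those points. Newton's remainder formula gives
$$1-m_s=H_{s-d-1}(t_0,\dots,t_d,1)\prod_j(1-t_j).$$
Since $0\le t_j<1$,
$$0\le H_{s-d-1}(t_0,\dots,t_d,1)\le\sum_{m\ge0}H_m(t_0,\dots,t_d)=\prod_j\frac1{1-t_j}.$$
Hence $0\le1-m_s\le1$. Finally,
$$\sum_j|\lambda_j|\le\sum_{j=0}^d\frac{(d/r)^d}{j!\,(d-j)!}=\frac{(2d/r)^d}{d!}\le(2e/r)^d .\qquad\square$$

**Verifying the Rounding Step:** We show that $\Pr[f(\pi(x))\ne f(x)]\le2n/q$, where the probability is over both $x$ and the values drawn in Step 1.

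Round the attributes one at a time. When attribute $i$ is rounded, condition on the other arguments of $f$. They are independent of $x_i$ and of the $q$ values drawn from $D_i$. As a function of its $i$th argument, $f$ is constant on a lower half-line $I_0$ and on the complementary upper half-line $I_1$, either of which may be empty. The value of $f$ can change in only two ways.

- If $x_i\in I_0$ and $\pi_i(x_i)\in I_1$, then $x_i$ is strictly smaller than all $q$ drawn values.
- If $x_i\in I_1$ and $\pi_i(x_i)\in I_0$, then $x_i$ lies in $I_1$ and is strictly smaller than every drawn value in $I_1$.

The $q+1$ values are exchangeable, so each event has probability at most $1/(q+1)$. Summing over $i$ proves the claim. $\square$
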